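\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\co}{\mathbb{C}}
\newcommand{\sph}{\mathbb{S}_2}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
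\newcommand{\calT}{\mathcal{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\risk}{\mathfrak{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{r}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Robust estimation of simple random tensors with absolute constants: sharp dependence on the order and on the contamination rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the moment tensor $\E[\bx^{\otimes q}]$ in operator norm from a heavy-tailed sample, a fraction $\epsilon$ of which has been replaced by an adversary. Our error bound is dimension-free, and its constant depends neither on the order $q$ nor on the number $p\ge q$ of finite moments. It improves a recent theorem of Oliveira, Rico and Thompson in three ways. The extra factor $\log^{q/2}(1/\epsilon)$ in the contamination term is removed. No estimator of the effective rank is assumed, and there are no distribution-dependent conditions on the sample size or on $\epsilon$. Finally, a leading factor of the form $(Cq)^{q/2}$ is reduced to at most $C\sqrt{\log q}$. The complexity in our bound is an effective rank of order $q$. With $2q$ moments and large samples, we show that it determines the minimax rate for every covariance matrix, up to absolute constants. The proof combines PAC-Bayesian smoothing in complex directions with an oracle inequality for a data-driven truncation threshold.
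\end{abstract}

\section{Introduction}

Moments of order three and higher describe features of a distribution that its covariance misses. They are the input of the method of moments, of independent component analysis and of projection pursuit. In these problems the operator norm is a natural loss, since it controls all one-dimensional projections at once; see, e.g., the discussion in \cite{THZ}.

Let $q\ge2$ be an integer and let $\bx$ be a random vector in $\re^d$. We wish to estimate the \emph{simple tensor} $\E[\bx^{\otimes q}]$, that is, the symmetric multilinear form
\[
(\bu_1,\ldots,\bu_q)\longmapsto\E[\langle\bx,\bu_1\rangle\cdots\langle\bx,\bu_q\rangle].
\]
Put $\bS:=\E[\bx\bx^\top]$. Dimension-free bounds for this problem are expressed through the \emph{effective rank} and the \emph{hypercontractive constants},
\[
\rk(\bS):=\frac{\tr(\bS)}{\|\bS\|},
\qquad
\kappa_p:=\sup_{\langle\bv,\bS\bv\rangle=1}\big(\E|\langle\bx,\bv\rangle|^p\big)^{1/p}.
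\]
For $q>2$ the sample average is a poor estimator: already for clean Gaussian data its error contains a term of order $\|\bS\|^{q/2}\rk(\bS)^{q/2}/n$ \cite{ACS}.

The best guarantee known to us under heavy tails and contamination is due to Oliveira, Rico and Thompson \cite[Theorem 4]{ORT}. Suppose that $\kappa_p<\infty$ for some $p\ge2q$, and that at most $\epsilon n$ of the $n$ observations are corrupted. With probability at least $1-\delta$, their estimator has error at most
\begin{equation}\label{eq:ORT}
C_q\|\bS\|^{\frac q2}\left(\kappa_{2q}^q\sqrt{\frac{\rk(\bS)\vee\log(4/\delta)}{n}}
+\min\Big\{p,\log\frac q\epsilon\Big\}^{\frac q2}\kappa_p^q\,\epsilon^{1-\frac qp}\right).
\end{equation}
They also treat $q\le p<2q$, where the exponent $1/2$ becomes $1-q/p$. Their theorem assumes that an estimator of $\rk(\bS)$, accurate within a factor of three, is available. It requires $n\ge C_{\mathbf P}(\rk(\bS)\vee\log(4/\delta))$ and $\epsilon\le1/C_{\mathbf P}$, where $C_{\mathbf P}$ depends on the law of $\bx$.

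This leaves three questions.
\begin{enumerate}
\item For subgaussian data the contamination term in \eqref{eq:ORT} is of order $\epsilon\log^{q}(1/\epsilon)$, while the lower bound is of order $\epsilon\log^{q/2}(1/\epsilon)$. This gap is pointed out in \cite{ORT}. Can it be closed?
\item Are the rank estimator and the conditions involving $C_{\mathbf P}$ needed?
\item For large $n$, the proof of \eqref{eq:ORT} gives a constant $C_q$ of the form $(Cq)^{q/2}$. How does the optimal error depend on the order?
\end{enumerate}
We close the gap, remove the additional hypotheses, and identify the dependence on the order. One estimator does all three.

\subsection{Main result}

We work under two assumptions. The vector $\bx$ need not be centered.

\begin{assumption}[Sampling]\label{as:iid}
The vectors $\bx_1,\ldots,\bx_n$ are independent copies of $\bx$, and $\bS=\E[\bx\bx^\top]$ is finite and nonzero.
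\end{assumption}

\begin{assumption}[Contamination]\label{as:cont}
For a known $\epsilon\in[0,1/2)$, we observe random vectors $\tilde\bx_1,\ldots,\tilde\bx_n$ with $\tilde\bx_i=\bx_i$ for all but at most $\epsilon n$ indices. The exceptional indices and their values may depend on the entire clean sample.
\end{assumption}

Throughout, $\beta:=1-1/q$. Let $\bA\ne\mathbf0$ be positive semidefinite with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. We define its \emph{effective rank of order $q$} by
\begin{equation}\label{eq:rq}
\rk_q(\bA):=1+\sum_{j=2}^d\log\frac{1}{1-\beta\lambda_j/\lambda_1}.
\end{equation}
By convexity, $\beta y\le-\log(1-\beta y)\le y\log q$ on $[0,1]$. Hence
\begin{equation}\label{eq:rq:compare}
\tfrac12\rk(\bA)\le\rk_q(\bA)\le1+(\rk(\bA)-1)\log q.
\end{equation}
The upper bound is attained by the identity. Only eigenvalues close to the largest one produce the logarithm: if $\lambda_2\le\lambda_1/2$, then $\rk_q(\bA)\le2\rk(\bA)$ for every $q$.

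Let $\sph$ be the Euclidean unit sphere. For $\bu\in\sph$, let $F_{\bu}^*(y):=\inf\{t\ge0:\prob(|\langle\bx,\bu\rangle|^q>t)\le y\}$. Contamination enters our bound through
\[
\omega_q(\epsilon):=\sup_{\bu\in\sph}\int_0^\epsilon F_{\bu}^*(y)\,dy,
\]
the largest contribution of a tail of mass $\epsilon$ to a directional moment. H\"older's inequality gives
\begin{equation}\label{eq:omega}
\omega_q(\epsilon)\le\inf_{p\ge q}\kappa_p^q\|\bS\|^{\frac q2}\epsilon^{1-\frac qp}.
\end{equation}

An \emph{absolute constant} is a number that depends on nothing, and in particular not on $p$ or $q$.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $q\ge2$, $n\ge1$, $\epsilon\in[0,1/2)$ and $\delta\in(0,1)$. Let $\widehat\bT$ be the estimator \eqref{eq:estimator}, which uses only the data and $(q,n,\epsilon,\delta)$. Suppose that Assumptions \ref{as:iid} and \ref{as:cont} hold and that $\kappa_p<\infty$ for some $p\ge q$. Put $s:=p\wedge2q$. Then, with probability at least $1-\delta$,
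\begin{equation}\label{eq:main}
\big\|\widehat\bT-\E[\bx^{\otimes q}]\big\|
\le C\kappa_s^q\|\bS\|^{\frac q2}\left(\frac{\rk_q(\bS)+\log(1/\delta)}{n}\right)^{1-\frac qs}+C\omega_q(\epsilon).
\end{equation}
In particular, the contamination term is at most $C\kappa_p^q\|\bS\|^{q/2}\epsilon^{1-q/p}$.

More generally, let $s\in[q,2q]$ and let $\bA$ be any positive semidefinite matrix such that
\begin{equation}\label{eq:dom}
\big(\E|\langle\bx,\bv\rangle|^s\big)^{2/s}\le\langle\bv,\bA\bv\rangle\qquad\text{for all }\bv\in\re^d.
\end{equation}
Then \eqref{eq:main} holds with $\|\bA\|^{q/2}$ and $\rk_q(\bA)$ in place of $\kappa_s^q\|\bS\|^{q/2}$ and $\rk_q(\bS)$.
\end{theorem}

For subgaussian $\bx$ one has $\kappa_p=O(\sqrt p)$. Taking $p=2q\log(1/\epsilon)$ in \eqref{eq:omega} then gives a contamination term of order $\epsilon\log^{q/2}(1/\epsilon)$, which answers the first question.

We next state lower bounds, again with absolute constants. Let $\calP(\bS,p,\kappa)$ consist of the centered laws with $\kappa_p\le\kappa$ whose covariance lies between $\beta\bS$ and $\bS$ in the semidefinite order. Some freedom in the covariance is necessary, since for $q=2$ it is the target. Let $\risk(n,\epsilon,\delta)$ be the infimum of all $y$ for which some estimator has error at most $y$ with probability at least $1-\delta$, for every law in this class and every contamination allowed by Assumption \ref{as:cont}. That estimator may know $(\bS,p,\kappa)$. Write $\sigma_p$ for the $L^p$ norm of a standard normal variable.

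\begin{proposition}[Lower bounds; proof in Section \ref{s:supp}]\label{prop:lower}
There is an absolute constant $c>0$ with the following property. Let $p\ge q\ge2$ with $p>2$, let $\kappa\ge2\sigma_p$ and $\delta\in(0,1/5]$, and let $\bS\ne\mathbf0$ be positive semidefinite. Put $\eta_0:=(q\kappa^2)^{-p/(p-2)}$.
\begin{itemize}
\item[\rm(i)] If $p=2q$, then
$\liminf_{n\to\infty}\sqrt n\,\risk(n,0,\delta)\ge c\,\kappa^q\|\bS\|^{q/2}\sqrt{\rk_q(\bS)}$.
\item[\rm(ii)] If $\eta:=\epsilon+\log(1/\delta)/n\le\eta_0$, then
$\risk(n,\epsilon,\delta)\ge c\,\kappa^q\|\bS\|^{q/2}\eta^{1-q/p}$.
\item[\rm(iii)] If $p\le2q$, $\bS=\bI_d$ and $2\le d\le\eta_0n$, then
$\risk(n,0,\delta)\ge c\,\kappa^q(d/n)^{1-q/p}$.
\end{itemize}
\end{proposition}

Every law in $\calP(\bS,p,\kappa)$ satisfies \eqref{eq:dom} with $s=p\wedge2q$ and $\bA=\kappa^2\bS$. Under the hypotheses of the proposition, the two results therefore compare as follows.
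\begin{enumerate}
\item Let $p=2q$ and $\epsilon\le\eta_0/2$. For \emph{every} $\bS$ and all sufficiently large $n$,
\[
\risk(n,\epsilon,\delta)\asymp\kappa^q\|\bS\|^{\frac q2}\sqrt{\frac{\rk_q(\bS)+\log(1/\delta)}{n}+\epsilon},
\]
with absolute constants on both sides. In particular, Theorem \ref{thm:main} would be false with $\rk(\bS)$ in place of $\rk_q(\bS)$.
\item The contamination term $\kappa_p^q\|\bS\|^{q/2}\epsilon^{1-q/p}$ is optimal up to an absolute constant, uniformly in $p$ and $q$.
\item For $p<2q$ and $\bS=\bI_d$, the bounds agree at finite sample sizes up to a factor of order $(\log q)^{1-q/p}$ in the dimension term. Thus the exponent $1-q/p$ found in \cite{ORT} cannot be improved. We do not know whether this last factor is necessary when $p<2q$.
\end{enumerate}

\paragraph{Our contributions.}
Besides the theorem and the lower bounds, we prove two results that may be useful elsewhere. Proposition \ref{prop:complexity} bounds the Rademacher complexity of the truncated tensor process at every threshold, in terms of $\rk_q$ and with an absolute constant. Proposition \ref{prop:oracle} shows that a threshold computed from the contaminated data performs as well as the best deterministic threshold, up to an absolute constant. It requires no moment equivalence, and it takes the place of rank estimation.

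\paragraph{The estimator.}
Write $f_{\bu}(\bz):=\langle\bz,\bu\rangle^q$, and let $\psi_t$ be the projection of $\re$ onto $[-t,t]$. Let $\xi_1,\ldots,\xi_n$ be independent uniform signs. For $t>0$ and $Q\ge0$, define
\begin{equation}\label{eq:processes}
\begin{aligned}
\widetilde K(t)&:=\max_{\bu\in\sph}\#\{i:|f_{\bu}(\tilde\bx_i)|>t\},\\
\widetilde R(t)&:=\E_\xi\max_{\bu\in\sph}\Big|\sum_{i=1}^n\xi_i\,\psi_t(f_{\bu}(\tilde\bx_i))\Big|,\\
\widetilde H(Q,t)&:=\max_{\bu\in\sph}\sum_{i=1}^n\big((|f_{\bu}(\tilde\bx_i)|\wedge t)-Q\big)_+ .
\end{aligned}
\end{equation}
The last quantity measures what is lost by lowering the threshold from $t$ to $Q$. Put $\ell:=\log(6/\delta)$ and $L:=\epsilon n+\ell$. We choose the lowest threshold for which this loss never exceeds the noise level at $t$:
\begin{equation}\label{eq:Qhat}
\widehat Q:=\min\Big\{Q\ge0:\ \widetilde H(Q,t)\le60\big(\widetilde R(t)+t\widetilde K(t)+tL\big)\text{ for all }t>0\Big\}.
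\end{equation}
As in \cite{OR,ORT}, the directional estimates are then combined by a minimax fit over the space $\Sym_q(\re^d)$ of symmetric tensors:
\begin{equation}\label{eq:estimator}
\widehat\bT\in\argmin_{\bT\in\Sym_q(\re^d)}\ \max_{\bu\in\sph}\Big|\langle\bT,\bu^{\otimes q}\rangle-\frac1n\sum_{i=1}^n\psi_{\widehat Q}(f_{\bu}(\tilde\bx_i))\Big|.
\end{equation}
Among the minimizers we take the one of least Frobenius norm.

\paragraph{Overview of the proof.}
The PAC-Bayesian method controls a process after its index has been randomly perturbed. A real Gaussian perturbation of $\bu$ biases $\langle\bz,\bu\rangle^q$. This is avoided in \cite{Zhi,ORT} by perturbing the $q$ factors independently. We keep a single perturbation $\bze$, but take it in $\co^d$ with a law invariant under multiplication by $e^{i\phi}$. The mean value property of polynomials gives
\[
\E_{\bze}\langle\bz,\bu+\bze\rangle^q=\langle\bz,\bu\rangle^q.
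\]
This identity holds on each circle separately. Consequently, the residual created by truncation is bounded by another smoothed process, and no Gaussian tail has to be estimated. Such tail estimates are the source of the logarithmic factor in \eqref{eq:ORT}.

To obtain $\rk_q$, we use a prior that favors directions in which $\langle\bu,\bA\bu\rangle$ is nearly maximal. Other directions have a larger entropy cost, but exponentially smaller moments. Letting the parameter of the exponential moment depend on the direction balances these two effects.

\begin{remark}[Computational considerations]
Our results are statistical. Like the estimator of \cite{ORT}, ours involves optimization over the sphere, and we do not claim that it can be computed efficiently. Numerical constants have not been optimized.
\end{remark}

\subsection{Comparison with prior robust tensor estimators}

The closest work is \cite{ORT}. We take from it, and from its predecessor \cite{OR}, the formulation of the problem, the minimax fit, and the plan of studying counting and truncated processes by smoothing. The smoothing itself and the choice of threshold are different. Our rule \eqref{eq:Qhat} is a comparison of Lepski type \cite{Lep}. The estimator of \cite{ORT} uses no such comparison, but relies on the rank estimator instead.

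Mendelson \cite{Men} used directional trimming to estimate moments of all marginals from clean data, with error of order $\sqrt{(d/n)\log(n/d)}$. Zhivotovskiy \cite{Zhi} proved a bound in terms of $\rk(\bS)$ for truncated moments of clean data. There the threshold depends on the distribution and the constant depends on $q$.

Bartl and Mendelson \cite{BM} obtain Gaussian-width bounds for general classes of functions, a setting that we do not cover. For simple tensors, their theorem requires the $L^2$ metric to be known up to constants and uses moments of order $4(q-1)$. Its contamination term is $\sqrt\epsilon$. The bound of Oliveira and Resende \cite[Theorem 3.1]{ORe} for uniform mean estimation has the optimal contamination term. Its complexity term, however, is the error of the untruncated empirical process, which is too large here.

Tang, Han and Zhang \cite{THZ} establish the minimax rate $\sqrt{d/n}\wedge1$ for clean subgaussian data, with constants depending on the order.

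\subsection{Additional related work}

\paragraph{Robust mean and covariance estimation.}
Optimal dimension-free bounds under contamination are known for the mean \cite{LM}; see \cite{ORT2} for recent algorithmic results. For $q=2$ and $p\ge4$, a contamination term without logarithmic loss was obtained in \cite{AZ,OR}, so the first question concerns $q\ge3$. Parts (ii) and (iii) of Proposition \ref{prop:lower} adapt the rare-spike constructions used for mean estimation in \cite{DLLO,CTBJ}. A scalar contamination lower bound is given in \cite[Proposition 5]{ORT}.

\paragraph{PAC-Bayesian bounds and data-driven penalties.}
The use of the variational principle for robust empirical processes goes back to Audibert, Catoni and Giulini \cite{AC,CG}. Conditioned Gaussian posteriors appear in \cite{Zhi}, and the principle is applied to injective norms in \cite{AA}. The last step of Lemma \ref{lem:residual} is a complex version of the comparison between an indicator and its smoothing in \cite{OR}. Empirical Rademacher averages were introduced as penalties in \cite{Kol,BBL}.

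\paragraph{Gaussian tensors.}
The scale $\sqrt{d\log q}$ is familiar from norms of isotropic Gaussian tensors and from spherical spin glasses \cite{ABC,DM}. The quantity $\sqrt{\rk_q(\bS)}$ is an anisotropic counterpart of this scale for moment estimation.

\subsection{Organization}
Section \ref{s:prelim} lists the standard tools, and Section \ref{s:processes} records elementary properties of the processes \eqref{eq:processes}. The complex smoothing is constructed in Section \ref{s:smoothing} and applied in Section \ref{s:truncation}. Section \ref{s:estimator} contains the oracle inequality and the proof of Theorem \ref{thm:main}. The lower bounds are proved in the Supplementary Material (Section \ref{s:supp}).

\section{Preliminaries}\label{s:prelim}

\paragraph{Additional notation.}
The letters $C,c$ stand for positive absolute constants whose values may vary. By a theorem of Banach \cite{Ban}, the operator norm of a symmetric tensor is $\|\bT\|=\max_{\bu\in\sph}|\langle\bT,\bu^{\otimes q}\rangle|$.

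For $\bz\in\re^d$ and $\bth\in\co^d$, we put $\langle\bz,\bth\rangle:=\sum_jz_j\theta_j$ and $f_{\bth}(\bz):=\langle\bz,\bth\rangle^q$. A complex random vector $\bze$ is \emph{circular} if $e^{i\phi}\bze$ has the law of $\bze$ for every real $\phi$. We write $\mathcal{CN}(\gamma^2)$ for the law on $\co$ with density $(\pi\gamma^2)^{-1}e^{-|z|^2/\gamma^2}$. Under this law, $|z|^2$ is exponential with mean $\gamma^2$.

\paragraph{Variational inequality.}
If $\mu,\Pi$ are probability measures and $g$ is $\mu$-integrable, then \cite[Chapter 4]{BLM}
\begin{equation}\label{eq:DV}
\int g\,d\mu\le\KL(\mu\,\|\,\Pi)+\log\int e^g\,d\Pi.
\end{equation}

\paragraph{Symmetrization and contraction.}
Let $\mathcal G$ be a separable, uniformly bounded class, and let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Then \cite[Chapter 11]{BLM}
\begin{align}
\E\sup_{g\in\mathcal G}\sum_i\big(g(\bx_i)-\E g(\bx)\big)&\le2\,\E\sup_{g\in\mathcal G}\sum_i\xi_ig(\bx_i),\label{eq:symm}\\
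\E_\xi\sup_{g\in\mathcal G}\sum_i\xi_i\varphi(g(\bz_i))&\le\E_\xi\sup_{g\in\mathcal G}\sum_i\xi_ig(\bz_i)\quad\text{for all }\bz_1,\ldots,\bz_n.\label{eq:contr}
\end{align}
Absolute values are handled by passing to $\mathcal G\cup(-\mathcal G)$.

\paragraph{Concentration inequalities.}
A nonnegative function $Z$ of $\bx_1,\ldots,\bx_n$ is \emph{self-bounding} if there are functions $Z_i$ of $(\bx_j)_{j\ne i}$ with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. In that case $\log\E e^{\lambda Z}\le(e^\lambda-1)\E Z$ for all real $\lambda$ \cite[Theorem 6.12]{BLM}. Taking $\lambda=\pm1$ gives, for $y\ge0$,
\begin{equation}\label{eq:sb}
\prob(Z>2\E Z+y)\le e^{-y},\qquad\prob\big(Z<\tfrac12\E Z-y\big)\le e^{-y}.
\end{equation}

We also use the following consequence of Bousquet's inequality \cite{Bou}. Suppose that $|g|\le Q$ and $\E g(\bx)^2\le V^2$ for all $g\in\mathcal G$, and let $S:=\sup_{g\in\mathcal G}|\sum_i(g(\bx_i)-\E g(\bx))|$. With probability at least $1-e^{-y}$,
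\begin{equation}\label{eq:bousquet}
S\le C\big(\E S+V\sqrt{ny}+Qy\big).
\end{equation}

\section{Counting, truncated and excess processes}\label{s:processes}

Let $K$, $R$ and $H$ be defined as in \eqref{eq:processes}, but from the clean sample. We also need the deterministic quantities
\[
\bar R(t):=\E R(t),\qquad
\calT_Q:=\sup_{\bu\in\sph}\E\big(|f_{\bu}(\bx)|-Q\big)_+,\qquad
V_Q^2:=\sup_{\bu\in\sph}\E\,\psi_Q(f_{\bu}(\bx))^2.
\]

\begin{lemma}[Elementary properties]\label{lem:basic}
Parts {\rm(a)} and {\rm(b)} below hold for any data set, and hence also for $\widetilde K,\widetilde R,\widetilde H$.
\begin{itemize}
\item[\rm(a)] $R$ is nondecreasing and $n$-Lipschitz. $K$ is nonincreasing, right-continuous and eventually zero. $H(Q,t)$ is continuous, is nonincreasing in $Q$, and vanishes when $Q\ge t$.
\item[\rm(b)] If $0\le Q\le t'\le t$ and $t'>0$, then
\begin{gather*}
H(Q,t)\le H(Q,t')+tK(t'),\qquad(t-Q)K(t)\le H(Q,t),\\
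\max_{\bu\in\sph}\sum_i\big|\psi_t(f_{\bu}(\bx_i))-\psi_Q(f_{\bu}(\bx_i))\big|=H(Q,t).
\end{gather*}
\item[\rm(c)] $|\widetilde K(t)-K(t)|\le\epsilon n$, $|\widetilde R(t)-R(t)|\le2t\epsilon n$ and $|\widetilde H(Q,t)-H(Q,t)|\le t\epsilon n$.
\item[\rm(d)] $\E H(Q,t)\le n\calT_Q+2\bar R(t)$.
\item[\rm(e)] The variables $K(t)$, $R(t)/t$, $H(Q,t)/t$ and the left limit $K(t-)$ are self-bounding.
\end{itemize}
\end{lemma}

\begin{proof}
For $t'\le t$ we have $\psi_{t'}=\psi_{t'}\circ\psi_t$, and $\psi_{t'}$ is odd and $1$-Lipschitz. Thus \eqref{eq:contr} shows that $R$ is nondecreasing. It is $n$-Lipschitz since $|\psi_t-\psi_{t'}|\le t-t'$. Let $M_k$ be the maximum over $\bu\in\sph$ of the $k$th largest value of $|f_{\bu}(\bx_i)|$; it is attained by compactness. Then $K(t)=\#\{k:M_k>t\}$. This proves the claims on $K$ in (a), and shows that $K(t-)=\max_{\bu}\#\{i:|f_{\bu}(\bx_i)|\ge t\}$. The rest of (a), as well as (b) and (c), follows by comparing summands.

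For (d), each summand of $H(Q,t)$ has mean at most $\calT_Q$ and equals $\varphi(\psi_t(f_{\bu}(\bx_i)))$, where $\varphi(y)=(|y|-Q)_+$. Apply \eqref{eq:symm} and \eqref{eq:contr}.

Each variable in (e) has the form $Z=\E_\xi\max_g\sum_ig(\bx_i,\xi_i)$, where $g\le1$ and $\E_\xi g(\bz,\xi_1)\ge0$ for all $\bz$. Define $Z_i$ by omitting the $i$th summand. Jensen's inequality in $\xi_i$ gives $Z\ge Z_i$. If $g^*$ attains the full maximum, then $Z-Z_i\le\E_\xi g^*(\bx_i,\xi_i)$. These upper bounds are at most one, and they sum to $Z$.
\end{proof}

\section{Complex smoothing \& related arguments}\label{s:smoothing}

This section has two lemmas. The first bounds the smoothing residual for an arbitrary circular perturbation. The second constructs the perturbation that we use.

\subsection{The smoothing residual}

\begin{lemma}[Smoothing residual]\label{lem:residual}
Let $\bz,\bu\in\re^d$ and $Q>0$, and let $\bze$ be circular in $\co^d$. Then
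\[
\Big|\psi_Q(f_{\bu}(\bz))-\E_{\bze}\,\psi_Q\big(\Real f_{\bu+\bze}(\bz)\big)\Big|
\le6Q\,\prob_{\bze}\big(|f_{\bu+2\bze}(\bz)|>Q\big).
\]
\end{lemma}

\begin{proof}
Put $y:=\langle\bz,\bu\rangle$. By circularity, $\langle\bz,\bze\rangle$ has the law of $\rho e^{i\phi}$, where $\rho\ge0$ and $\phi$ is an independent uniform angle. Condition on $\rho$. If $(|y|+\rho)^q\le Q$, neither truncation is active, and the binomial formula gives
\[
\E_\phi\,\psi_Q\big(\Real(y+\rho e^{i\phi})^q\big)=\Real\E_\phi(y+\rho e^{i\phi})^q=y^q=\psi_Q(y^q).
\]
For all other $\rho$, the first and last expressions differ by at most $2Q$. The residual is therefore at most $2Q\,\prob((|y|+\rho)^q>Q)$.

With conditional probability at least $1/3$ we have $|\cos\phi|\ge1/2$ and $y\cos\phi\ge0$. On this event, $|y+2\rho e^{i\phi}|\ge|y+2\rho\cos\phi|\ge|y|+\rho$. Hence
\[
\prob\big((|y|+\rho)^q>Q\big)\le3\,\prob\big(|y+2\rho e^{i\phi}|^q>Q\big).\qedhere
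\]
\end{proof}

\subsection{The perturbation and its entropy}\label{ss:perturbation}

In this subsection, $\bA$ is diagonal with entries $1=\lambda_1\ge\cdots\ge\lambda_d\ge0$. Set
\[
m:=\rk_q(\bA),\qquad b_j:=1-\beta\lambda_j\in[1/q,1],\qquad|\bth|_{\bA}^2:=\sum_j\lambda_j|\theta_j|^2.
\]
For $\bu\in\sph$, the following number measures how far $|\bu|_{\bA}$ is from its maximum:
\[
a(\bu):=q\sum_jb_ju_j^2=q\big(1-\beta|\bu|_{\bA}^2\big)\ge1.
\]

\begin{lemma}[Choice of perturbation]\label{lem:perturbation}
There are probability measures $\Pi_1,\Pi_2$ on $\co^d$ with the following property. For every $\bu\in\sph$ there is a circular $\bze_{\bu}$ such that, for $\tau\in\{1,2\}$,
\begin{align}
|\bu+\tau\bze_{\bu}|_{\bA}^2&\le1+\frac{27-a(\bu)}{q}\quad\text{almost surely},\label{eq:size}\\
\KL\big(\mathrm{Law}(\bu+\tau\bze_{\bu})\,\|\,\Pi_\tau\big)&\le12\,m\,a(\bu).\label{eq:entropy}
\end{align}
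\end{lemma}

\begin{proof}
Put $\gamma^2:=1/(qm)$. Under $\Pi_\tau$, let the coordinates be independent. For $j\ge2$, the $j$th coordinate has law $\mathcal{CN}(\tau^2\gamma^2/b_j)$. The first has the probability density
\begin{equation}\label{eq:prior}
z\longmapsto\frac12\sum_{\iota=\pm1}\frac{q^2}{\pi(1+q^2|z-\iota|^2)^2}\qquad\text{on }\co.
\end{equation}
If $d=1$, everything below that concerns the coordinates $j\ge2$ is omitted.

Fix $\bu$, and write $a:=a(\bu)$ and $h:=q(1-u_1^2)$. Since $b_j\ge b_2$ for $j\ge2$, we have $h\le a/b_2$. As $a,m\ge1$, it follows that
\begin{equation}\label{eq:h}
\log(1+h)\le\log(1+a)+\log(1/b_2)\le a+m-1\le am.
\end{equation}

\textbf{Step 1: construction.}
Let $\bg=(g_2,\ldots,g_d)$ have independent $\mathcal{CN}(\gamma^2)$ entries, and put $\bw:=(\lambda_ju_j)_{j\ge2}$. Consider the events
\[
E_1:=\{|\langle\bw,\bg\rangle|\le1/q\},\qquad
E_2:=\Big\{\sum_{j\ge2}\lambda_j|g_j|^2\le4/q\Big\},\qquad E:=E_1\cap E_2.
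\]
If $\bw=\mathbf0$, then $E_1$ is certain. Otherwise $q^2|\langle\bw,\bg\rangle|^2$ is exponential with mean $q\|\bw\|_2^2/m\le h$, so $\prob(E_1)\ge1-e^{-1/h}\ge1/(1+h)$.

Conditioning on $E_1$ does not increase the mean of $\sum_{j\ge2}\lambda_j|g_j|^2$. Indeed, the components of $\bg$ parallel and orthogonal to $\bw$ are independent and centered. The event $E_1$ only bounds the modulus of the parallel component, and the cross term still has mean zero. By \eqref{eq:rq:compare}, the unconditional mean is $\gamma^2\sum_{j\ge2}\lambda_j\le2/q$. Markov's inequality gives $\prob(E_2\mid E_1)\ge1/2$, and thus
\begin{equation}\label{eq:PE}
\prob(E)\ge\frac1{2(1+h)}.
\end{equation}

Let $(\zeta_2,\ldots,\zeta_d)$ have the law of $\bg$ conditioned on $E$. Independently, let $\zeta_1$ be uniform on the disc $\{|z|\le1/q\}$. Since $E$ is invariant under $\bg\mapsto e^{i\phi}\bg$, the vector $\bze=\bze_{\bu}$ is circular. In particular it is centered.

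\textbf{Step 2: size.}
We have $|\bu|_{\bA}^2\le\beta|\bu|_{\bA}^2+1/q=1+(1-a)/q$. By construction, $|\sum_j\lambda_ju_j\zeta_j|\le2/q$ and $|\bze|_{\bA}^2\le q^{-2}+4/q\le9/(2q)$. Expanding the square and using $\tau\le2$, we obtain
\[
|\bu+\tau\bze|_{\bA}^2\le1+\frac{1-a}q+\frac8q+\frac{18}q.
\]
This is \eqref{eq:size}.

\textbf{Step 3: entropy.}
Put $\bth:=\bu+\tau\bze$. Under both measures in \eqref{eq:entropy}, the first coordinate is independent of the others. The divergence is therefore a sum of two terms.

The density of $\theta_1$ is at most $q^2/\pi$. If $\iota\in\{\pm1\}$ satisfies $\iota u_1=|u_1|$, then $q|\theta_1-\iota|\le q(1-|u_1|)+2\le h+2$. The ratio of this density to \eqref{eq:prior} is thus at most
\[
2\big(1+(h+2)^2\big)^2\le50(1+h)^4.
\]
So the first term is at most $\log50+4\log(1+h)$.

For the other coordinates, the logarithm of the density ratio at $\bth$ equals
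\[
\log\frac1{\prob(E)}+\sum_{j\ge2}\log\frac1{b_j}
+\frac1{\tau^2\gamma^2}\sum_{j\ge2}\big(b_j|u_j+\tau\zeta_j|^2-\tau^2|\zeta_j|^2\big).
\]
The middle sum is $m-1$. Since $\E\zeta_j=0$ and $b_j\le1$, the last term has mean at most $qm\sum_{j\ge2}b_ju_j^2\le am$. By \eqref{eq:h} and \eqref{eq:PE}, the total divergence is at most
\[
\log100+5\log(1+h)+m+am\le12am.\qedhere
\]
\end{proof}

\section{Truncation arguments}\label{s:truncation}

We now combine Lemmas \ref{lem:residual} and \ref{lem:perturbation}. One computation handles both the smoothed truncated process and the residual.

\begin{proposition}[Truncated process: complexity]\label{prop:complexity}
Suppose that \eqref{eq:dom} holds with $s\in[q,2q]$. Then, for every $Q>0$,
\[
\bar R(Q)\le CQ\left(\rk_q(\bA)+\frac{n\|\bA\|^{s/2}}{Q^{s/q}}\right).
\]
\end{proposition}

\begin{proof}
After rotating $\bx$ and rescaling $\bx$ and $Q$, we may use the setting of Section \ref{ss:perturbation}. Condition \eqref{eq:dom} extends to complex directions with no loss. Indeed, $|\langle\bx,\bth\rangle|^2=\langle\bx,\Real\bth\rangle^2+\langle\bx,\Imag\bth\rangle^2$ and $s\ge2$, so the triangle inequality in $L^{s/2}$ gives
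\begin{equation}\label{eq:complexmoment}
\E|\langle\bx,\bth\rangle|^s\le|\bth|_{\bA}^s\qquad\text{for all }\bth\in\co^d.
\end{equation}

\textbf{Step 1: exponential moments.}
For $\bth\in\co^d$, define
\[
h_{\bth}^{\pm}(\bz,\xi):=\pm\frac{\xi}{Q}\,\psi_Q\big(\Real f_{\bth}(\bz)\big),\qquad
h_{\bth}^0(\bz,\xi):=\unit_{\{|f_{\bth}(\bz)|>Q\}}.
\]
Let $h$ be any of these three families. We have $|h_{\bth}|\le1\wedge(|f_{\bth}|/Q)$. Since $s/q\le2$, \eqref{eq:complexmoment} yields $\E h_{\bth}^2\le Q^{-s/q}|\bth|_{\bA}^s$. Consequently, for $\lambda\ge0$,
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda h_{\bth}(\bx_1,\xi_1)}\le e^\lambda\,\E h_{\bth}^2\le e^\lambda Q^{-s/q}|\bth|_{\bA}^s.
\end{equation}
For $h^\pm$, the first inequality uses $\cosh(\lambda y)\le1+e^\lambda y^2$ for $|y|\le1$. For $h^0$, it uses $e^{\lambda y}\le1+e^\lambda y^2$ for $y\in\{0,1\}$.

\textbf{Step 2: the variational bound.}
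Take $\tau=1$ for $h^\pm$ and $\tau=2$ for $h^0$. For integers $k\ge1$, define
\[
g_k(\bth):=\frac k2\sum_{i=1}^nh_{\bth}(\bx_i,\xi_i)-ne^{k/2}Q^{-s/q}|\bth|_{\bA}^s,
\qquad
W:=\sum_{k\ge1}2^{-k}\int e^{g_k}\,d\Pi_\tau.
\]
By \eqref{eq:mgf}, independence and Tonelli's theorem, $\E W\le1$.

Given $\bu\in\sph$, put $a:=a(\bu)$ and choose $k:=\lfloor a\rfloor$, so that $a/2\le k\le a$. Since $1/2\le s/(2q)\le1$, \eqref{eq:size} implies that, almost surely,
\[
e^{k/2}|\bu+\tau\bze_{\bu}|_{\bA}^s\le\exp\Big(\frac k2+\frac s{2q}(27-a)\Big)\le e^{27}.
\]
Apply \eqref{eq:DV} to $g_k$, with $\mu$ the law of $\bu+\tau\bze_{\bu}$. Using \eqref{eq:entropy} and $\log W\le W$, we get
\[
\frac k2\sum_i\E_{\bze}\,h_{\bu+\tau\bze_{\bu}}(\bx_i,\xi_i)\le e^{27}nQ^{-s/q}+12ma+k\log2+W.
\]
Dividing by $k/2$ gives a bound that does not depend on $\bu$:
\begin{equation}\label{eq:smoothed}
\sum_i\E_{\bze}\,h_{\bu+\tau\bze_{\bu}}(\bx_i,\xi_i)\le2e^{27}nQ^{-s/q}+48m+2+2W.
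\end{equation}

\textbf{Step 3: removing the smoothing.}
By Lemma \ref{lem:residual}, for every $\bu\in\sph$,
\[
\frac1Q\Big|\sum_i\xi_i\psi_Q(f_{\bu}(\bx_i))\Big|
\le\max_{\pm}\sum_i\E_{\bze}\,h^{\pm}_{\bu+\bze_{\bu}}(\bx_i,\xi_i)
+6\sum_i\E_{\bze}\,h^0_{\bu+2\bze_{\bu}}(\bx_i,\xi_i).
\]
Insert \eqref{eq:smoothed} for each of the three families, maximize over $\bu$, and take expectations. Since $m\ge1$, this gives $\bar R(Q)\le CQ(m+nQ^{-s/q})$.
\end{proof}

\section{The robust estimator}\label{s:estimator}

We first check that the estimator is well defined. By Lemma \ref{lem:basic}(a), the set in \eqref{eq:Qhat} is a closed half-line, and it contains $\max_i\|\tilde\bx_i\|_2^q$. By right-continuity it suffices to test rational $t$, so $\widehat Q$ is measurable. The objective in \eqref{eq:estimator} is convex and coercive. Its minimizer of least Frobenius norm is the limit, as $k\to\infty$, of the unique minimizers obtained by adding $\|\bT\|_F^2/k$. These depend continuously on the data and on $\widehat Q$, so $\widehat\bT$ is measurable.

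Since $\E[\bx^{\otimes q}]$ is a competitor in \eqref{eq:estimator}, the triangle inequality gives
\begin{equation}\label{eq:fit}
\big\|\widehat\bT-\E[\bx^{\otimes q}]\big\|\le2\max_{\bu\in\sph}\Big|\frac1n\sum_i\psi_{\widehat Q}(f_{\bu}(\tilde\bx_i))-\E f_{\bu}(\bx)\Big|.
\end{equation}

\begin{proposition}[Oracle inequality; proof in \S\ref{ss:oracle}]\label{prop:oracle}
Suppose that Assumptions \ref{as:iid} and \ref{as:cont} hold and that $\E\|\bx\|_2^q<\infty$. For every deterministic $Q>0$, with probability at least $1-\delta$,
\[
\big\|\widehat\bT-\E[\bx^{\otimes q}]\big\|\le C\left(\frac{\bar R(2Q)}n+\calT_Q+V_Q\sqrt{\frac\ell n}+Q\Big(\epsilon+\frac\ell n\Big)\right).
\]
\end{proposition}

\subsection{Proof of Proposition \ref{prop:oracle}}\label{ss:oracle}

The rule \eqref{eq:Qhat} tests an unbounded range of thresholds. We discretize this range according to the expected count $\E K(t)$. The term $t\widetilde K(t)$ in the rule then pays for the union bound.

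\textbf{Step 1: deterministic thresholds.}
The function $t\mapsto\bar R(t)+tL$ is continuous, increasing and unbounded. Let $t_*$ be the smallest $t\ge2Q$ at which it is at least $n\calT_Q$. Then
\begin{equation}\label{eq:Phi}
\Phi:=\bar R(t_*)+t_*L=\max\{n\calT_Q,\ \bar R(2Q)+2QL\}.
\end{equation}
Lemma \ref{lem:basic}(d) gives
\begin{equation}\label{eq:EH}
\E H(Q,t)\le3\bar R(t)+tL\qquad\text{for all }t\ge t_*.
\end{equation}
For integers $j\ge1$, let $t_j:=\inf\{t\ge t_*:\E K(t)\le4j\}$. By Lemma \ref{lem:basic}(a) and dominated convergence, $t_j$ is finite and $\E K(t_j)\le4j$. If $t_j>t_*$, then also $\E K(t_j-)\ge4j$. The sequence $(t_j)$ is nonincreasing, and $t_j=t_*$ once $4j\ge n$.

\textbf{Step 2: the good event.}
Put $y_j:=\ell+j$. By \eqref{eq:sb}, \eqref{eq:EH} and Lemma \ref{lem:basic}(e), each of the following fails with probability at most $e^{-y_j}$:
\begin{equation}\label{eq:events}
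\begin{aligned}
H(Q,t_j)&\le6\bar R(t_j)+2t_jL+t_jy_j,&\qquad K(t_j)&\le8j+y_j,\\
\bar R(t_j)&\le2R(t_j)+2t_jy_j,&K(t_j-)&\ge j-\ell\quad\text{if }t_j>t_*.
\end{aligned}
\end{equation}
For the same reasons, each of the two inequalities
\begin{equation}\label{eq:events2}
H(Q,t_*)\le7\Phi,\qquad R(t_*)\le2\Phi
\end{equation}
fails with probability at most $e^{-\ell}$. By \eqref{eq:symm} and \eqref{eq:bousquet}, so does
\begin{equation}\label{eq:events3}
\max_{\bu\in\sph}\Big|\sum_i\big(\psi_Q(f_{\bu}(\bx_i))-\E\psi_Q(f_{\bu}(\bx))\big)\Big|\le C\big(\Phi+V_Q\sqrt{n\ell}\big).
\end{equation}
The total failure probability is at most $(4/(e-1)+3)e^{-\ell}\le\delta$. From now on we assume that \eqref{eq:events} holds for all $j$, and that \eqref{eq:events2} and \eqref{eq:events3} hold. This event depends only on the clean sample.

\textbf{Step 3: $\widehat Q\le t_*$.}
Let $t\ge t_*$, and let $j$ be the smallest index with $t_j\le t$. If $j\ge2$, then $t_*\le t<t_{j-1}$, so $K(t)\ge K(t_{j-1}-)\ge j-1-\ell$. Since $\ell\ge1$, in all cases
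\[
j\le K(t)+2\ell.
\]
Using Lemma \ref{lem:basic}(b), \eqref{eq:events} and $R(t_j)\le R(t)$, we find
\begin{align*}
H(Q,t)&\le H(Q,t_j)+tK(t_j)\\
&\le12R(t)+t(2L+14y_j+8j)\\
&\le12R(t)+t\big(22K(t)+2L+58\ell\big).
\end{align*}
By Lemma \ref{lem:basic}(c), passing to the contaminated sample adds at most $(1+24+22)t\epsilon n$. Hence
\[
\widetilde H(t_*,t)\le\widetilde H(Q,t)\le60\big(\widetilde R(t)+t\widetilde K(t)+tL\big).
\]
For $t<t_*$ we have $\widetilde H(t_*,t)=0$. Thus $t_*$ belongs to the set in \eqref{eq:Qhat}, and $\widehat Q\le t_*$.

\textbf{Step 4: the error.}
Since $t_*\ge2Q$, Lemma \ref{lem:basic}(b) and \eqref{eq:events2} give $t_*K(t_*)\le2H(Q,t_*)\le14\Phi$. The inequality that defines $\widehat Q$, taken at $t=t_*$, now yields
\[
\widetilde H(\widehat Q,t_*)\le60\big(R(t_*)+t_*K(t_*)+4t_*L\big)\le1200\,\Phi.
\]
We change the threshold from $\widehat Q$ to $t_*$, then restore the clean sample, and then change the threshold to $Q$. By Lemma \ref{lem:basic}(b), for every $\bu\in\sph$,
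\[
\Big|\sum_i\psi_{\widehat Q}(f_{\bu}(\tilde\bx_i))-\sum_i\psi_Q(f_{\bu}(\bx_i))\Big|
\le\widetilde H(\widehat Q,t_*)+2t_*\epsilon n+H(Q,t_*)\le C\Phi.
\]
Finally, $|\E\psi_Q(f_{\bu}(\bx))-\E f_{\bu}(\bx)|\le\calT_Q\le\Phi/n$. Combining these two bounds with \eqref{eq:events3}, \eqref{eq:fit} and \eqref{eq:Phi} proves the proposition.\qed

\subsection{Proof of Theorem \ref{thm:main}}

The matrix $\bA=\kappa_s^2\bS$ satisfies \eqref{eq:dom}, and $\rk_q$ is invariant under scaling. It is therefore enough to prove the general statement. Set
\[
\eta:=\frac{\rk_q(\bA)+\ell}n,\qquad
Q_1:=\|\bA\|^{q/2}\eta^{-q/s},\qquad
Q_2:=\frac{\omega_q(\epsilon)}{\epsilon},\qquad Q:=Q_1\wedge Q_2,
\]
where $Q_2:=\infty$ if $\epsilon=0$. Note that $Q>0$, because $\bS\ne\mathbf0$. We bound the four terms in Proposition \ref{prop:oracle}.

By \eqref{eq:dom}, $\E|f_{\bu}(\bx)|^{s/q}\le\|\bA\|^{s/2}=\eta Q_1^{s/q}$ for all $\bu\in\sph$. Since $1\le s/q\le2$, we have $(y-Q_1)_+\le y^{s/q}Q_1^{1-s/q}$ and $(y\wedge Q_1)^2\le y^{s/q}Q_1^{2-s/q}$ for $y\ge0$. Hence
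\[
\calT_{Q_1}\le\eta Q_1,\qquad V_Q\sqrt{\ell/n}\le V_{Q_1}\sqrt\eta\le\eta Q_1.
\]
Monotonicity of $\bar R$ and Proposition \ref{prop:complexity} give
\[
\frac{\bar R(2Q)}n\le\frac{\bar R(2Q_1)}n\le C\eta Q_1.
\]
If $\epsilon>0$, then $F_{\bu}^*(\epsilon)\le Q_2$ for every $\bu$, because $F_{\bu}^*$ is nonincreasing. Therefore
\[
\calT_{Q_2}=\sup_{\bu\in\sph}\int_0^\epsilon\big(F_{\bu}^*(y)-Q_2\big)_+\,dy\le\omega_q(\epsilon).
\]
As $Q$ is the smaller of $Q_1$ and $Q_2$, both $\calT_Q$ and $Q(\epsilon+\ell/n)$ are at most $\eta Q_1+\omega_q(\epsilon)$. Proposition \ref{prop:oracle} now shows that, with probability at least $1-\delta$,
\[
\big\|\widehat\bT-\E[\bx^{\otimes q}]\big\|\le C\big(\|\bA\|^{q/2}\eta^{1-q/s}+\omega_q(\epsilon)\big).
\]
Since $\rk_q(\bA)\ge1$, we have $n\eta\le3(\rk_q(\bA)+\log(1/\delta))$, and the theorem follows.\qed

\clearpage
\section{Supplementary Material}\label{s:supp}

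We prove Proposition \ref{prop:lower}. By rotation and scaling, we may assume that $\bS$ is diagonal with entries $1=\lambda_1\ge\cdots\ge\lambda_d\ge0$. As before, $b_j:=1-\beta\lambda_j$. Let $\be_1$ be the first coordinate vector. In this section $\bg$ is a real standard Gaussian vector in $\re^d$. We use the elementary bounds $\beta^q\ge1/4$ and $\beta^{q-1}\ge1/e$.

All our examples have the form $\bx=\bS^{1/2}\bw$. The law of such an $\bx$ belongs to $\calP(\bS,p,\kappa)$ whenever
\begin{equation}\label{eq:member}
\E\bw=\mathbf0,\qquad\beta\bI_d\preceq\E[\bw\bw^\top]\preceq\bI_d,\qquad
\max_{\bv\in\sph}\E|\langle\bw,\bv\rangle|^p\le\beta^{p/2}\kappa^p.
\end{equation}

\subsection{A Gaussian estimate}

For $\bu\in\sph$, put $X_{\bu}:=\langle\bg,\bS^{1/2}\bu\rangle^q/\sigma_{2q}^q$. Let $\mathcal W$ be an isonormal Gaussian process on the space of square-integrable functions of $\bg$. Define a symmetric Gaussian tensor $\bG$ by $\langle\bG,\bu^{\otimes q}\rangle:=\mathcal W(X_{\bu})$. Its covariance function is $\E[X_{\bu}X_{\bu'}]$.

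\begin{lemma}[Norm of the limiting tensor]\label{lem:gauss}
There is an absolute constant $c>0$ such that $\prob\big(\|\bG\|>c\sqrt{\rk_q(\bS)}\big)>1/5$.
\end{lemma}

\begin{proof}
We have $\E X_{\bu}^2\le1$, with equality at $\be_1$. Hence $\E\|\bG\|\ge\sqrt{2/\pi}$, and $\operatorname{Var}\|\bG\|\le1$ by \cite[Theorem 5.8]{BLM}. The Paley--Zygmund inequality gives
\[
\prob\big(\|\bG\|>\tfrac14\E\|\bG\|\big)\ge\frac9{16}\cdot\frac{2}{2+\pi}>\frac15.
\]
It remains to show that $\E\|\bG\|\ge c\sqrt{\rk_q(\bS)}$, and we may assume that $d\ge2$. Let $J:=\{j\ge2:b_j\le2^{-12}\}$. For $j\ge2$ outside $J$, we have $\log(1/b_j)\le(1-b_j)/b_j\le2^{12}\lambda_j$. It therefore suffices to prove
\begin{equation}\label{eq:twobounds}
(\E\|\bG\|)^2\ge c\sum_{j\ge2}\lambda_j
\qquad\text{and}\qquad
(\E\|\bG\|)^2\ge c\sum_{j\in J}\log\frac1{b_j}.
\end{equation}

\textbf{Step 1: the trace.}
The functions $Y_j:=g_1^{q-1}g_j/\sigma_{2q-2}^{q-1}$, $j\ge2$, are orthonormal. So the variables $N_j:=\mathcal W(Y_j)$ are independent and standard normal. For a unit vector $\bv=(v_2,\ldots,v_d)$, put $\bu:=(\sqrt\beta,\bv/\sqrt q)\in\sph$ and $\by:=\bS^{1/2}\bu$. Gaussian integration by parts gives
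\[
\E[X_{\bu}Y_j]=\frac{q\,y_j}{\sigma_{2q}^q\sigma_{2q-2}^{q-1}}\,\E\big[g_1^{q-1}\langle\bg,\by\rangle^{q-1}\big].
\]
Expand $\langle\bg,\by\rangle^{q-1}$ in powers of $y_1g_1$ and $\sum_{j\ge2}y_jg_j$. Every term contributes a nonnegative amount, so the last expectation is at least $\beta^{(q-1)/2}\sigma_{2q-2}^{2q-2}$. Since $\sigma_{2q}^{2q}=(2q-1)\sigma_{2q-2}^{2q-2}$, we obtain $\E[X_{\bu}Y_j]=c_{\bv}\sqrt{\lambda_j}\,v_j$, where $c_{\bv}\ge(2e)^{-1/2}$ does not depend on $j$. Therefore
\[
\E\big[\mathcal W(X_{\bu})\mid N_2,\ldots,N_d\big]=c_{\bv}\sum_{j\ge2}\sqrt{\lambda_j}\,v_jN_j.
\]
Maximizing over $\bv$ and applying Jensen's inequality twice, we get
\[
\E\|\bG\|\ge\frac1{\sqrt{2e}}\,\E\Big(\sum_{j\ge2}\lambda_j|N_j|^2\Big)^{1/2}\ge\frac1{\sqrt{\pi e}}\Big(\sum_{j\ge2}\lambda_j\Big)^{1/2}.
\]

\textbf{Step 2: eigenvalues near the top.}
Suppose that $J$ is nonempty. Let $\mathcal V$ be a maximal $4/\sqrt q$-separated subset of the ellipsoid $\{\bv\in\re^J:\sum_{j\in J}b_jv_j^2\le1/(4q)\}$. The balls of radius $4/\sqrt q$ centered on $\mathcal V$ cover the ellipsoid. Comparing volumes gives
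\[
|\mathcal V|\ge\prod_{j\in J}\frac1{8\sqrt{b_j}}\ge\prod_{j\in J}b_j^{-1/4}.
\]
Each $\bv\in\mathcal V$ has $\|\bv\|_2^2\le1/4$, because $b_j\ge1/q$. Extend it to a unit vector $\bu$ by setting $u_1:=(1-\|\bv\|_2^2)^{1/2}$, with zeros outside $J\cup\{1\}$. Then $\by:=\bS^{1/2}\bu$ satisfies
\[
y_1\ge\frac{\sqrt3}2,\qquad1\ge\|\by\|_2^2=1-\sum_{j\in J}(1-\lambda_j)v_j^2\ge1-\frac1{4q}.
\]
In particular, $\E X_{\bu}^2=\|\by\|_2^{2q}\ge3/4$.

Let $(\bu,\by)$ and $(\bu',\by')$ come from distinct points of $\mathcal V$, and put $\by_\pm:=(\by\pm\by')/2$. We have $\|\by_+\|_2^2\ge3/4$. Since $\lambda_j\ge1/2$ on $J$, we also have $\|\by_-\|_2^2\ge2/q$. These two squared norms sum to at most one, so $\|\by_+\|_2^2\le1-2/q$ and $\|\by_-\|_2^2\le1/4$. The identity $\langle\bg,\by\rangle\langle\bg,\by'\rangle=\langle\bg,\by_+\rangle^2-\langle\bg,\by_-\rangle^2$ now gives
\[
\E|X_{\bu}X_{\bu'}|\le\|\by_+\|_2^{2q}+\|\by_-\|_2^{2q}\le e^{-2}+\tfrac1{16}<\tfrac14.
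\]
Hence $\E(X_{\bu}-X_{\bu'})^2\ge1$. By Sudakov's inequality \cite[Theorem 13.4]{BLM}, the expected maximum of $M$ centered jointly Gaussian variables at mutual $L^2$ distance at least one is at least $c\sqrt{\log M}$. Taking $M=|\mathcal V|$ proves the second bound in \eqref{eq:twobounds}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}(i)}

We use the following case of the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}. Let $(P_\vartheta)$ be a model indexed by a neighborhood of $0\in\re^M$, differentiable in quadratic mean at $0$, with identity Fisher information. Let $\Psi$ be an affine map into a finite-dimensional normed space, with linear part $\dot\Psi$. Then, for any estimators $\widehat\Psi_n$ and any $y>0$,
\begin{equation}\label{eq:LAM}
\sup_{I}\liminf_{n\to\infty}\max_{\vartheta\in I}
P_{\vartheta/\sqrt n}^{\otimes n}\Big(\sqrt n\,\big\|\widehat\Psi_n-\Psi(\vartheta/\sqrt n)\big\|>y\Big)\ge\prob\big(\|\dot\Psi N\|>y\big).
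\end{equation}
Here $I$ ranges over the finite subsets of $\re^M$, and $N$ is standard Gaussian in $\re^M$.

\textbf{Step 1: the base law.}
Let $\bz$ be uniform on the sphere of radius $\sqrt d$, and put $\mu:=\E z_1^{2q}$. Homogeneous polynomials of degree $2q$ have proportional means under $\bz$ and $\bg$, with ratio $\mu/\sigma_{2q}^{2q}=d^q/\E\|\bg\|_2^{2q}\le1$. In particular, $\mu\le\kappa^{2q}/16$.

For small $\alpha>0$, define $t>0$ by $\alpha t^{2q}\mu=\kappa^{2q}/16$. Let $\rho$ be independent of $\bz$. It takes each of the values $0,t/2,t$ with probability $\alpha$, and otherwise equals $\rho_0:=\sqrt{(1+\beta)/2}$. As $\alpha\to0$, we have $t\to\infty$ and $\alpha t^2\to0$. We can thus fix $\alpha$ so that $t/2>\rho_0$ and $\beta<\E\rho^2<1$. The vector $\bw:=\rho\bz$ is centered and has covariance $(\E\rho^2)\bI_d$. For $\bv\in\sph$,
\[
\E\langle\bw,\bv\rangle^{2q}\le(1+2\alpha t^{2q})\mu\le\tfrac3{16}\kappa^{2q}<\beta^q\kappa^{2q}.
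\]
So \eqref{eq:member} holds, and its inequalities are strict.

\textbf{Step 2: the submodel.}
Define $\varphi(0)=\varphi(t):=(6\alpha)^{-1/2}$, $\varphi(t/2):=-2(6\alpha)^{-1/2}$ and $\varphi(\rho_0):=0$. Then $\E\varphi(\rho)=\E[\rho\varphi(\rho)]=0$ and $\E\varphi(\rho)^2=1$. Moreover,
\[
D:=\E[\rho^q\varphi(\rho)]=\sqrt{\alpha/6}\;t^q(1-2^{1-q})
\qquad\text{satisfies}\qquad D\sqrt\mu\ge\kappa^q/20.
\]
Let $\chi_1,\ldots,\chi_M$ be an orthonormal basis, under the law of $\bz$, of the homogeneous polynomials of degree $q$. Let $P_\vartheta$ be the law of the pair $(\rho,\bz)$ with density
\[
1+\varphi(\rho)\sum_{k=1}^M\vartheta_k\chi_k(\bz)
\]
relative to the base law. The scores $\varphi\chi_k$ are bounded, centered and orthonormal. For small $\vartheta$ this is therefore a model, differentiable in quadratic mean at $0$, with identity information.

Under $P_\vartheta$ the vector $\bw$ is still centered, because $\E[\rho\varphi(\rho)]=0$. By continuity, \eqref{eq:member} holds for all sufficiently small $\vartheta$. The moment tensor $\Psi(\vartheta)$ of $\bx=\bS^{1/2}\bw$ is affine in $\vartheta$, with
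\[
\langle\dot\Psi\vartheta,\bu^{\otimes q}\rangle=D\sum_k\vartheta_k\,\E\big[\chi_k(\bz)\langle\bz,\bS^{1/2}\bu\rangle^q\big].
\]
By Parseval's identity, the covariance function of $\dot\Psi N$ is
\[
D^2\,\E\big[\langle\bz,\bS^{1/2}\bu\rangle^q\langle\bz,\bS^{1/2}\bu'\rangle^q\big]=D^2\mu\,\E[X_{\bu}X_{\bu'}].
\]
Thus $\dot\Psi N$ has the law of $D\sqrt\mu\,\bG$.

\textbf{Step 3: conclusion.}
Take $y:=c\kappa^q\sqrt{\rk_q(\bS)}/20$, with $c$ from Lemma \ref{lem:gauss}. The right side of \eqref{eq:LAM} then exceeds $1/5\ge\delta$. An estimator based on the vectors $\bx_i$ is also an estimator in the submodel. If $\sqrt n\,\risk(n,0,\delta)<y$ held for infinitely many $n$, the corresponding estimators would make the left side of \eqref{eq:LAM} at most $\delta$. This contradiction proves (i).\qed

\subsection{Proof of Proposition \ref{prop:lower}(ii) and (iii)}

\textbf{Step 1: a rare spike.}
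Let $0<\alpha\le\eta_0/6$, and put $t:=\sqrt\beta\,\kappa(6\alpha)^{-1/p}$. Let $\bz$ be a random vector with
\begin{equation}\label{eq:spike}
\E|\langle\bz,\bv\rangle|^p\le2\qquad\text{for all }\bv\in\sph.
\end{equation}
Using an independent random label, define
\[
\bw:=\begin{cases}
t\bz&\text{with probability }\alpha,\\
-t\bz/2&\text{with probability }2\alpha,\\
\sqrt{\beta/(1-3\alpha)}\;\bg&\text{with probability }1-3\alpha.
\end{cases}
\]
This vector is centered and has covariance $\beta\bI_d+\frac32\alpha t^2\E[\bz\bz^\top]$. The second summand has norm at most $3\alpha t^2\le\kappa^2\eta_0^{1-2/p}=1/q$. Since $3\alpha\le1/2$ and $\sigma_p\le\kappa/2$, for $\bv\in\sph$ we have
\[
\E|\langle\bw,\bv\rangle|^p\le3\alpha t^p+(2\beta)^{p/2}\sigma_p^p\le\beta^{p/2}\kappa^p.
\]
So \eqref{eq:member} holds. The moment tensor of $\bx=\bS^{1/2}\bw$ is
\begin{equation}\label{eq:spiketensor}
\bT_0+\Delta\,\E[(\bS^{1/2}\bz)^{\otimes q}],\qquad
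\Delta:=\alpha t^q\big(1+2(-\tfrac12)^q\big)\ge\tfrac1{16}\kappa^q\alpha^{1-q/p},
\end{equation}
where $\bT_0$ does not depend on the law of $\bz$.

\textbf{Step 2: proof of (ii).}
The choices $\bz=\mathbf0$ and $\bz=\be_1$ give tensors at distance $\Delta$. Couple the two samples by using the same labels and Gaussian vectors. They then differ in $B$ positions, where $B$ is binomial with parameters $n$ and $3\alpha$. When the observed data sets coincide, any estimator has error at least $\Delta/2$ for one of the two targets. Hence $\risk(n,\epsilon,\delta)\ge\Delta/2$ if they can be made to coincide with probability greater than $2\delta$.

For $\alpha=\log(1/\delta)/(12n)$, no contamination is needed, since $\prob(B=0)\ge e^{-6\alpha n}=\sqrt\delta>2\delta$. For $\epsilon>0$ and $\alpha=\epsilon/6$, Markov's inequality gives $\prob(B\le\epsilon n)\ge1/2>2\delta$. On this event the adversary can turn the second sample into the first. The larger of the two resulting bounds proves (ii).

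\textbf{Step 3: proof of (iii).}
Let $\bg'$ be standard Gaussian in $\re^{d-1}$. For $\bmu$ in the unit ball of $\re^{d-1}$, put
\[
\bz_{\bmu}:=\Big(1,\frac{\bmu+\bg'}{\sqrt{2p}}\Big).
\]
Gaussian hypercontractivity \cite{Nel} gives $\|a+bg_1\|_{L^p}^2\le a^2+(p-1)b^2$ for real $a,b$. For $\bv=(v_1,\bv')\in\sph$, it follows that
\begin{align*}
\|\langle\bz_{\bmu},\bv\rangle\|_{L^p}^2
&\le\Big(|v_1|+\frac{\|\bv'\|_2}{\sqrt{2p}}\Big)^2+\frac{p-1}{2p}\|\bv'\|_2^2\\
&\le\Big(1+\frac1p\Big)v_1^2+\Big(\frac{p+1}{2p}+\frac{p-1}{2p}\Big)\|\bv'\|_2^2\le1+\frac1p.
\end{align*}
Since $(1+1/p)^{p/2}\le2$, condition \eqref{eq:spike} holds.

For a unit vector $\bv\in\re^{d-1}$ and $\bu:=(\sqrt\beta,\bv/\sqrt q)$, we have $\E\langle\bz_{\bmu},\bu\rangle^q=\Lambda(\langle\bmu,\bv\rangle)$, where
\[
\Lambda(y):=\E\Big(\sqrt\beta+\frac{y+g_1}{\sqrt{2pq}}\Big)^q.
\]
If $|y|\le1$, then $\sqrt\beta+y/\sqrt{2pq}\ge\beta^{3/2}$, because $p\ge q$ and $\beta\ge1/2$. All moments of $g_1$ are nonnegative and $p\le2q$, so the binomial formula gives
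\[
\Lambda'(y)\ge\sqrt{\frac q{2p}}\;\beta^{3(q-1)/2}\ge\frac1{2e^{3/2}}.
\]
Taking $\bv$ parallel to $\bmu-\bmu'$, we conclude that
\[
\big\|\E[\bz_{\bmu}^{\otimes q}]-\E[\bz_{\bmu'}^{\otimes q}]\big\|\ge c\|\bmu-\bmu'\|_2.
\]

Let $\bmu$ range over a maximal $1/4$-separated subset of the unit ball. This set has at least $4^{d-1}$ points. Take $\alpha:=(d-1)/(20n)$. By \eqref{eq:spiketensor}, the corresponding tensors are $c\Delta$-separated. By convexity, the Kullback--Leibler divergence between the laws of any two of the samples is at most $3\alpha n\|\bmu-\bmu'\|_2^2/2\le6\alpha n$. Fano's inequality shows that every procedure for identifying $\bmu$ has worst-case error probability at least
\[
1-\frac{6\alpha n+\log2}{(d-1)\log4}\ge\frac12-\frac{0.3}{\log4}>\frac15.
\]
Therefore $\risk(n,0,\delta)\ge c\Delta\ge c\kappa^q(d/n)^{1-q/p}$.\qed

\end{document}
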